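# Exact Recovery Thresholds of Generalized Low-rank Regularization with Frozen Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank regularization (LRR) can be made differentiable by writing the penalty as an expectation over Gaussian probe vectors, as proposed by Li et al. (2025). A few probes estimate the penalty of any one matrix well. However, if the probes are frozen during optimization, the sample average becomes a different, nonconvex regularizer. In this paper we determine when it still recovers low-rank matrices. For $m\times n$ matrices of rank $r=o(m)$ with $m\le n$, we find the required number of Gaussian measurements up to constant factors for every number $N$ of probes, and with its sharp constant for $N\le(1+o(1))m$. At $N=m$, the threshold of the nuclear norm and of every concave penalty with finite slope at zero is $(1.28\ldots+o(1))\,n\,r^{1/5}m^{4/5}$. That of the rank is $(1.69\ldots+o(1))\,n\,r^{1/3}m^{2/3}$. The exact penalties all need order $nr$. Furthermore, within a logarithmic factor of its threshold, the sampled nuclear norm has no spurious stationary point, and a gradient method converges linearly from any feasible start.

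## 1 Introduction

Low-rank priors are usually imposed through a penalty $\sum_i h(\sigma_i(X))$ on the singular values. The main theoretical support for these penalties is exact recovery: minimizing the nuclear norm recovers every $m\times n$ matrix of rank $r$ from $O(nr)$ Gaussian measurements [Recht et al., 2010; Candès and Plan, 2011].

To avoid singular value decomposition (SVD), Li et al. [2025] express the rank and its relaxations as Gaussian expectations, and differentiate an average over $N$ probes. Their convergence analysis concerns the value of this average at one fixed matrix. For that purpose, $N$ need not grow with the dimension.

However, an optimizer chooses among many matrices. The algorithm of Li et al. draws new probes at every call, but a line search or a quasi-Newton method needs a deterministic loss. The usual remedy is to draw the probes once and freeze them. This raises a basic question: *is the frozen sample average still a low-rank regularizer, and how many measurements does it need?*

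In this paper, we answer this question. The main observation is that an optimizer can hide a matrix of high rank in the directions that the probes barely see. The cost of hiding is set by the smallest eigenvalues of a Wishart matrix, and we prove that no other strategy does better. Our contributions are the following:

1. We determine the order of the recovery threshold for every $N$. The result covers the rank, the Schatten-$p$ penalties with $p\le1$, and all concave penalties with finite slope at zero.
2. For $N\le(1+o(1))m$ we prove a sharp phase transition and locate it, although the problem is nonconvex.
3. We prove global linear convergence of a gradient method for the frozen nuclear norm. For comparison, we show that one fresh probe per step suffices with $O(nr)$ measurements.

## 2 Related Work

### 2.1 Recovery with Relaxations of the Rank Function

Gaussian thresholds for the nuclear norm were studied by Oymak and Hassibi [2010] and Chandrasekaran et al. [2012], using the escape theorem of Gordon [1988]. Amelunxen et al. [2014] located the transition of any convex regularizer at a fixed signal. Daei et al. [2018] applied that theory to convex weighted nuclear norms. We use the theorems of Gordon and of Amelunxen et al. as tools.

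For exact concave penalties, uniform recovery follows from uniform recovery by the nuclear norm [Yue and So, 2016; Foucart, 2018]. That argument requires a penalty that depends only on the singular values.

### 2.2 Optimization with Stochastic Trace Estimators

The estimator of Li et al. is of the type introduced by Girard [1989] and Hutchinson [1990]. Freezing the probes is known as sample average approximation, and is used for Gaussian processes [Anitescu et al., 2012]. Matti et al. [2025] analyze probes reused along a one-parameter family. The closest work is that of Saibaba and Ipsen [2025]. They bound the number of frozen Rademacher probes that suffices for a small additive excess risk, in terms of the size of the parameter space.

These results leave our question open for three reasons: 1) A small excess risk does not imply exact recovery, and an upper bound does not tell when recovery fails. 2) The frozen penalty is nonconvex. 3) It depends on the singular vectors.

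## 3 Methodology

### 3.1 Notations and Problem Statement

**Notations** For $X\in\mathbb R^{m\times n}$, let $|X|=(XX^\top)^{1/2}$. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The positive and negative parts of a symmetric matrix $D$ are $D_+$ and $D_-$. We set $0^0=0$, so $|X|^0$ is the projector onto the column space.

Throughout, $m\to\infty$, $n\ge m$ and $1\le r=o(m)$. "W.h.p." means with probability tending to one, and $c,C$ denote positive absolute constants.

**Problem statement** Let $g_1,\dots,g_N\sim\mathcal N(0,I_m)$ be independent. Let $W=\frac1N\sum_i g_ig_i^\top$ have eigenvalues $\lambda_1\le\dots\le\lambda_m$ and orthonormal eigenvectors $e_1,\dots,e_m$. We take the estimator of Li et al. with the same probes in every term, and with its series and inner iterations evaluated exactly:

$$R_h(X)=\frac1N\sum_{i=1}^N g_i^\top h(|X|)\,g_i=\sum_i h(\sigma_i(X))\,u_i^\top Wu_i. \tag{1}$$

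Here $u_i$ are the left singular vectors of $X$. We write $R_p$ when $h(x)=x^p$.

For $0\le p<1$, the penalty of **type $p$** is $x^p$, so type 0 is the rank. A penalty of **type 1** is any nondecreasing concave $h$ on $[0,\infty)$ with $h(0)=0$ and $0<h'(0)<\infty$. Examples are the nuclear norm and the Laplace, Geman and logarithmic relaxations.

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ have independent standard Gaussian coefficients, drawn after the probes. A matrix $S$ is **recovered** if it is the unique solution of

$$\min_X R_h(X)\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(S). \tag{2}$$

**Uniform recovery** means that every $S$ of rank at most $r$ is recovered. We call $M_*$ the **sharp threshold** if, for each fixed $\varepsilon>0$, uniform recovery holds w.h.p. when $M\ge(1+\varepsilon)M_*$ and fails w.h.p. when $M\le(1-\varepsilon)M_*$.

### 3.2 Recovery with Frozen Probes

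#### Basic properties of the frozen regularizer

We first record what freezing destroys. All proofs are given in the Appendix.

**Proposition 1.** (i) *$R_1$ is not convex unless $W$ is a multiple of the identity.*

(ii) *If $M\le(m-N)n$, then almost surely the optimal value of (2) is zero for every $S$.*

Part (i) is a form of Gardner's [1979] characterization of the trace. What survives is a bound on how fast the penalty can decrease away from a low-rank matrix. Define

$$\ell=\ell_{p,r}=\sup_{A\ne B\in\mathbb R^{2r\times r}}\frac{\operatorname{tr}(|A|^p-|B|^p)_+}{r^{1-p/2}\|A-B\|_F^p}.$$

**Proposition 2.** *We have $1\le\ell_{p,r}\le(2/\sqrt3)^p$, with $\ell_{0,r}=1$ and $\ell_{1,r}=2/\sqrt3$. For every $X$ and every $S$ of rank at most $r$,*

$$R_p(S)-R_p(X)\le\ell\lambda_m\,r^{1-p/2}\|X-S\|_F^p. \tag{3}$$

For $p=1$, this is a one-sided trace counterpart of the inequality of Araki and Yamagami [1981].

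#### The threshold for every sample size

Put

$$q=\frac2{2-p},\qquad s=r^{\frac{2-p}{6-p}}\,m^{\frac4{6-p}}.$$

Then $s=r(m/s)^{2q}$, $s\ge m^{2/3}$ and $r\ll s\ll m$.

A heuristic explains this scale. When $N=m$, the lowest $s$ eigenvalues of $W$ are $O((s/m)^2)$. A matrix supported on their eigenvectors can match about $sn$ measurements. At unit Frobenius norm it costs $s^{1-p/2}(s/m)^2$, while the target costs $r^{1-p/2}$. The two costs agree at our value of $s$.

**Theorem 1.** *Fix a penalty $h$ of type $p\in[0,1]$, and let*

$$d=\begin{cases}(m-N)_++s,&N\le m+s,\\[2pt] r\,(1-m/N)^{-2q},&N>m+s.\end{cases} \tag{4}$$

*Uniform recovery holds w.h.p. if $M\ge Cnd$, and fails w.h.p. if $M\le cnd$. In the latter case, for $h(x)=x^p$, any prescribed rank-$r$ matrix with equal nonzero singular values w.h.p. fails to be recovered.*

#### The sharp threshold

For $y\ge0$ and $\Lambda>0$, define

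$$\phi(y)=\sup_{x\ge0}\,(yx^p-x^2),\qquad\psi(y)=\max_{x\ge0}\,(2x-x^2-yx^p),$$

$$\delta(\Lambda)=\min_{t\ge0}\big[\,r\phi(t\Lambda)+\operatorname{tr}\psi(tW)\,\big]. \tag{5}$$

For $p=1$, these are $\phi(y)=y^2/4$ and $\psi(y)=(1-y/2)_+^2$. For $p=0$, they are $\phi(y)=y$ and $\psi(y)=(1-y)_+$.

**Theorem 2.** *Fix a penalty of type $p\in[0,1]$, and suppose $N/m\to\gamma\le1$. The sharp threshold is $(m-N)n$ if $\gamma<1$, and $n\,\delta(4\ell)$ if $\gamma=1$.*

In the window $|N-m|=O(s)$, the threshold has a deterministic form. For $\beta\in\mathbb R$, let $\nu_\beta$ be the measure on $[0,\infty)$ with density $\sqrt{(4y-\beta^2)_+}/(2\pi y)$ and an atom of mass $(-\beta)_+$ at zero.

**Corollary 1.** *If $(N-m)/s\to\beta$, the sharp threshold is*

$$ns\cdot\min_{v>0}\Big[\phi(4\ell v)+\int\psi(vy)\,d\nu_\beta(y)\Big]. \tag{6}$$

*In particular, for $N=m$ it equals*

$$\frac83\Big(\frac5{2\pi^4}\Big)^{1/5}n\,r^{1/5}m^{4/5}\quad\text{for type 1},\qquad\Big(\frac{48}{\pi^2}\Big)^{1/3}n\,r^{1/3}m^{2/3}\quad\text{for the rank}.$$

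**Remarks:** 1) Recovery from $O(nr)$ measurements requires $N/m$ to stay above a constant larger than one. Since $m$ orthonormal probes compute the trace exactly, frozen Gaussian probes offer no saving for this task. 2) Near $N=m$, decreasing $p$ improves the exponent of the threshold, whereas for exact penalties it can only improve the constant. 3) Uniform recovery includes targets of every scale. The failures we construct for nonlinear penalties of type 1 occur at small scale.

### 3.3 Algorithm and Convergence Analysis

We now turn from global minimizers to gradient methods for $R_1$. Given an SVD $X=U\operatorname{diag}(\sigma)V^\top$ with $U\in\mathbb R^{m\times m}$, let

$$\Gamma_W(X)=U\Big[\frac{2\sigma_j}{\sigma_i+\sigma_j}\,u_i^\top Wu_j\Big]_{ij}V^\top. \tag{7}$$

The fraction is read as 1 when $\sigma_i=\sigma_j=0$. This matrix is the gradient of $R_1$ when $X$ has full rank, and a limit of gradients otherwise. Let $\Pi$ be the orthogonal projector onto $\ker\mathcal A$.

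> **Algorithm 1** (Normalized projected gradient descent)
>
> **Input:** a feasible $X_0$, a bound $\rho\ge\|X_0-S\|_F$, and $\mu=\sqrt{r/m}$.
>
> **For** $t=0,1,\dots$: compute $Z_t=\Pi\Gamma_W(X_t)$ and set
> $X_{t+1}=X_t-\mu\rho(1-\mu^2)^{t/2}Z_t/\|Z_t\|_F$. Take no step if $Z_t=0$.

The geometric step sizes follow Goffin [1977].

**Theorem 3.** (i) *Let $d'$ be the quantity (4) for $p=1$, with $r$ replaced by $r\log^2m$ throughout. If $M\ge Cnd'$, then w.h.p. the following holds for every $S$ of rank at most $r$. Problem (2) with $h(x)=x$ has no Clarke stationary point other than $S$, and Algorithm 1 satisfies*

$$\|X_t-S\|_F\le\rho\,(1-r/m)^{t/2}.$$

(ii) *If $M\ge Cnr$, then w.h.p. over $\mathcal A$, for every such $S$ and every feasible $X_0$, the iteration $X_{t+1}=X_t-\frac1{t+1}\Pi\Gamma_{g_tg_t^\top}(X_t)$ with fresh probes $g_t$ converges to $S$ almost surely.*

## 4 Evaluation of the Thresholds

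Table 1 evaluates Theorem 1 for three families of penalties. Its entries come from the formulas, and no numerical experiments were run.

| Frozen probes | Rank | Schatten-$\frac12$ | Type 1 |
|---|---|---|---|
| $N=\gamma m$, fixed $\gamma<1$ | $(1-\gamma)m$ | $(1-\gamma)m$ | $(1-\gamma)m$ |
| $N=m$ | $r^{1/3}m^{2/3}$ | $r^{3/11}m^{8/11}$ | $r^{1/5}m^{4/5}$ |
| $N=(1+\varepsilon)m$, $s/m\le\varepsilon\le1$ | $r\varepsilon^{-2}$ | $r\varepsilon^{-8/3}$ | $r\varepsilon^{-4}$ |
| $N\ge2m$ | $r$ | $r$ | $r$ |

*Table 1: Order of the number $M/n$ of measurements per column.*

For $r=1$ and $N=m=10^4$, the leading term of Corollary 1 is about 2030 measurements per column for the nuclear norm and 790 for the rank. The same probes estimate the penalty of any fixed nonzero matrix with relative standard deviation at most $\sqrt{2/N}<1.5\%$.

## 5 Conclusion

In this paper, the recovery threshold of generalized LRR with frozen Gaussian probes was determined. It is governed by the bottom of the spectrum of the probe covariance, which a pointwise error bound does not detect. One fresh probe per step recovers from $O(nr)$ measurements, while $m$ frozen probes do not.

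Three refinements remain open: the sharp constant when $N/m\to\gamma>1$, a closed form of $\ell_{p,r}$ for $0<p<1$, and whether the logarithm in Theorem 3 is needed.

## Appendix

### Auxiliary results on Gaussian matrices

We use four published facts. Below, $Z$ denotes a standard Gaussian matrix or vector.

**(F1)** [Davidson and Szarek, 2001] If $Z$ is $a\times b$ with $a\le b$, then $\sqrt b-\sqrt a\le\mathbb E\sigma_a(Z)\le\mathbb E\|Z\|\le\sqrt b+\sqrt a$. Both singular values have variance at most 1.

**(F2)** [Bai and Silverstein, 2010] If $N/m\to1$, then in probability $\lambda_m\to4$ and the empirical distribution of the $\sqrt{\lambda_j}$ tends to the density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$.

**(F3)** [Gordon, 1988] For a subset $\mathcal T$ of the unit sphere, let $w(\mathcal T)=\mathbb E\sup_{H\in\mathcal T}\langle Z,H\rangle$. If $\sqrt M-w(\mathcal T)\to\infty$, then w.h.p. $\ker\mathcal A$ misses $\mathcal T$.

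**(F4)** [Amelunxen et al., 2014, Theorem I and Proposition 2.4] Let $\mathcal C$ be a closed convex cone in $\mathbb R^D$. If $M\le\mathbb E\|\mathrm{Proj}_{\mathcal C}Z\|_2^2-t\sqrt D$ with $t>0$, then the kernel of an $M\times D$ Gaussian matrix contains a nonzero point of $\mathcal C$ with probability at least $1-4e^{-t^2/8}$.

The next lemma is a weak form of known hard-edge estimates [Szarek, 1991; Cacciapuoti et al., 2013]. We prove the version that we need.

**Lemma 1.** *Let $m^{1/3}\ll j\ll m$ and $(N-m)/j\to\beta$. The measure with mass $1/j$ at each point $\lambda_i(m/j)^2$ converges vaguely on $[0,\infty)$ to $\nu_\beta$, in probability.*

*Moreover, for arbitrary $N$, if $k\le m$ and $k+(N-m)_+\gg m^{1/3}$, then w.h.p.*

$$\lambda_k\le5\Big(\frac{k+(N-m)_+}N\Big)^2. \tag{8}$$

*Proof.* Fix $\xi>0$. Let $x=\xi(j/m)^2$, $Q=(W+xI)^{-1}$ and $T=x\operatorname{tr}Q$. Gaussian integration by parts gives

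$$N\,\mathbb E\operatorname{tr}(WQ)=\mathbb E\big[N\operatorname{tr}Q-\operatorname{tr}Q\operatorname{tr}(WQ)-\operatorname{tr}(WQ^2)\big].$$

Since $\operatorname{tr}(WQ)=m-T$, this reads

$$\mathbb ET^2+(N-m+Nx)\,\mathbb ET-x\,\mathbb E\operatorname{tr}(WQ^2)=Nmx.$$

Here $0\le x\operatorname{tr}(WQ^2)\le T$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}T\le\frac4N\,\mathbb E\sum_i\frac{x^2\lambda_i}{(\lambda_i+x)^4}\le\frac{\mathbb ET}{Nx}.$$

Both $Nx$ and $1/(Nx)$ are $o(j)$. Hence $z=\mathbb ET/j$ satisfies $z^2+(\beta+o(1))z=\xi+o(1)$, and in probability

$$\frac Tj\to\frac{\sqrt{\beta^2+4\xi}-\beta}2=\int\frac{\xi}{\xi+y}\,d\nu_\beta(y).$$

The last equality follows from Stieltjes inversion. Convergence of these transforms for all $\xi>0$ proves the first claim.

For (8), first let $N=m$, and pass to a subsequence along which $k/m$ converges. If the limit is zero, use the first claim with $j=k$ and $\nu_0[0,5]=2\sqrt5/\pi>1$. Otherwise use (F2), whose distribution function is concave and hence at least $x/2$ on $[0,2]$.

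For $N<m$, append $m-N$ probes, which can only increase $NW$. For $N>m$, append $N-m$ coordinates to each probe. By interlacing, $\lambda_k$ is at most the $(k+N-m)$th eigenvalue of the resulting square model. ∎

**Lemma 2.** *Define $s$ and $d$ as in Section 3.2 for any real $r\ge1$, and suppose $d<m/2$. There is a deterministic $j<m$ such that w.h.p. $j+r(\lambda_m/\lambda_{j+1})^q\le Cd$.*

*Proof.* The assumption implies $s\le m$. Take $j=0$ if $N>m+s$, and $j=(m-N)_++\lceil s\rceil$ otherwise. Since $s\ge m^{2/3}$, we have $\sqrt N-\sqrt{m-j}\to\infty$.

By interlacing, $\lambda_{j+1}$ is at least the smallest eigenvalue of a principal submatrix of $W$ of order $m-j$. So (F1) gives, w.h.p.,

$$\sqrt{\frac{\lambda_m}{\lambda_{j+1}}}\le2\,\frac{\sqrt N+\sqrt m}{\sqrt N-\sqrt{m-j}}\le\frac{8\max(N,m)}{N-m+j}.$$

The right side is $8(1-m/N)^{-1}$ in the first case and at most $16m/s$ in the second. Now use $s=r(m/s)^{2q}$. ∎

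### Proofs of the basic properties

The map $X\mapsto|X|$ is smooth on matrices of full row rank or full column rank. In the singular bases of $X$, differentiating $|X|^2=XX^\top$ in a direction $H$ shows that the derivative $D$ satisfies

$$(\sigma_i+\sigma_j)D_{ij}=\sigma_iH_{ji}+\sigma_jH_{ij}.$$

For a tall matrix we pad $\sigma$ with zeros, and $D_{ij}=0$ when $\sigma_i=\sigma_j=0$. So for symmetric $P$, the gradient of $\operatorname{tr}(P|X|)$ has entries $2\sigma_jP_{ij}/(\sigma_i+\sigma_j)$. This proves (7).

**Proof of Proposition 1.** (i) The gradient of $R_1$ at $[I,0]$ is $[W,0]$. If $R_1$ is convex, the tangent inequality at this point, evaluated at $[uv^\top,0]$, gives $u^\top Wu\ge u^\top Wv$ for all unit $u,v$. Then $u^\top Wu=\|Wu\|_2$, so every $u$ is an eigenvector.

(ii) The penalty vanishes on the subspace $\{X:WX=0\}$, which has dimension $(m-N)n$. Almost surely $\mathcal A$ maps this subspace onto $\mathbb R^M$. ∎

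**Proof of Proposition 2.** Taking $B=0$ and $A^\top A=I$ gives $\ell\ge1$. For $p=0$, the numerator in the definition of $\ell$ is at most $\operatorname{tr}|A|^0\le r$.

Let $p=1$ and $0\preceq P\preceq I$. At a matrix $A$ of full column rank, the $j$th column of the gradient of $\operatorname{tr}(P|A|)$, in the singular bases, has squared norm at most

$$P_{jj}^2+4\sum_{i\ne j}P_{ij}^2=4(P^2)_{jj}-3P_{jj}^2\le4P_{jj}-3P_{jj}^2\le\frac43.$$

A segment with a full-rank endpoint contains only finitely many rank-deficient points. By continuity, $\operatorname{tr}(P|A|)$ is therefore $\sqrt{4r/3}$-Lipschitz. Maximizing over $P$ gives $\ell_{1,r}\le2/\sqrt3$. The gradient bound is attained at

$$A=\begin{pmatrix}I\\0\end{pmatrix},\qquad P=\frac13\begin{pmatrix}2I&\sqrt2I\\\sqrt2I&I\end{pmatrix},$$

so equality holds.

Let $0<p<1$ and $\Delta=(|A|-|B|)_+$, which has rank at most $r$. By operator monotonicity of $x^p$, the matrix $(|B|+\Delta)^p-|B|^p$ is positive semidefinite and dominates $|A|^p-|B|^p$. Subadditivity of $\operatorname{tr}(\cdot)^p$ on positive semidefinite matrices [Bhatia, 1997] gives

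$$\operatorname{tr}(|A|^p-|B|^p)_+\le\operatorname{tr}\Delta^p\le r^{1-p}(\operatorname{tr}\Delta)^p.$$

The case $p=1$ now yields the upper bound on $\ell$.

For (3), choose $V\in\mathbb R^{n\times r}$ with orthonormal columns and $S=SVV^\top$. Then $|SV|=|S|$ and $|XV|^p\preceq|X|^p$, by operator monotonicity for $p>0$ and by inclusion of ranges for $p=0$. Thus

$$R_p(S)-R_p(X)\le\lambda_m\operatorname{tr}(|SV|^p-|XV|^p)_+.$$

The columns of $SV$ and $XV$ span at most $2r$ dimensions, so the definition of $\ell$ applies. ∎

### Proofs of the recovery thresholds

We use these elementary properties of the functions in (5).

- $\phi(y)=\phi(1)y^q$ with $0<\phi(1)\le1$. Hence $\theta^2\delta(\Lambda)\le\delta(\theta\Lambda)\le\delta(\Lambda)$ for $0<\theta\le1$.
- $\psi$ is continuous and convex, and $(1-y)_+\le\psi(y)\le1$.
- The maximizers defining $\psi(y)$ lie in $[0,1]$. For $y\ge2$ the only one is $x=0$, and $\psi(y)=0$.

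Widths and probabilities over $\mathcal A$ are computed conditionally on $W$.

**The shape of a competitor.** Let $\mathcal T$ be the set of all $(X-S)/\|X-S\|_F$, where $\operatorname{rank}S\le r$, $X\ne S$, and $R_h(X)\le R_h(S)$ for some $h$ of type $p$. Uniform recovery holds whenever $\ker\mathcal A$ misses $\mathcal T$.

**Lemma 3.** *Let $k\ge r$ be an integer, $\eta=\sqrt{r/k}$ and $\Lambda=\ell\lambda_m$. Every $H\in\mathcal T$ can be written as $L+Y$, where*

$$\|L\|_*\le4\sqrt k,\quad\|Y\|_F\le1,\quad R_p(Y)\le4\Lambda r^{1-p/2},\quad\|Y\|_*\le(1+3\eta)\sqrt{\delta(\Lambda)}.$$

*Proof.* After rescaling $X$, $S$ and $h$, we may assume $H=X-S$. Split the SVD of $X$ as $X'+Y$, where $X'$ keeps the largest $r+k$ singular values, and put $L=X'-S$. Every regularizer of the form (1) is additive over this split of $X$.

The Eckart–Young and Weyl inequalities give $\|Y\|_F\le1$ and $\|Y\|\le\sigma_{k+1}(H)\le k^{-1/2}$. So $\|L\|_F\le2$. As $\operatorname{rank}L\le3k$, we get $\|L\|_*\le4\sqrt k$.

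The projection of $L$ onto the column space of $Y$ equals that of $-S$, so it has rank at most $r$. Hence $|\langle L,Y\rangle|\le\sqrt r\,\|L\|_F\|Y\|\le2\eta$, and $\|L\|_F^2+\|Y\|_F^2\le1+4\eta$. With $a=\|L\|_F+\eta$, it follows that

$$(a^2+\|Y\|_F^2)^{1/2}\le1+3\eta. \tag{9}$$

We claim that

$$R_p(Y)\le\Lambda r^{1-p/2}a^p. \tag{10}$$

For $p<1$, this follows from $R_p(Y)\le R_p(S)-R_p(X')$ and (3).

For type 1, let $\alpha=k^{-1/2}$ and normalize $h(\alpha)=\alpha$. By concavity, $f(x)=\min(x,h(x))$ is 1-Lipschitz, equals $x$ on $[0,\alpha]$, and satisfies $f\le h\le f+\alpha$. Therefore

$$R_1(Y)=R_f(X)-R_f(X')\le R_f(S)-R_f(X')+r\alpha\lambda_m.$$

Let $f^\diamond(X)=\sum_if(\sigma_i)u_iv_i^\top$, so that $R_f=R_1\circ f^\diamond$. For real 1-Lipschitz $f$ with $f(0)=0$, the map $f^\diamond$ is 1-Lipschitz in the Frobenius norm [Andersson et al., 2016]. Applying (3) to $f^\diamond(S)$ and $f^\diamond(X')$ proves (10), because $r\alpha=\sqrt r\,\eta$. As $a\le4$, the third assertion follows.

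Finally, let $\sigma_i,u_i$ be the singular values and a full basis of left singular vectors of $Y$. For $z>0$ and $t\ge0$, (10) gives

$$\begin{aligned}2z\|Y\|_*-z^2(\|Y\|_F^2+a^2)&\le\sum_i\big[2z\sigma_i-(z\sigma_i)^2-t\,u_i^\top Wu_i\,(z\sigma_i)^p\big]+t\Lambda r^{1-p/2}(za)^p-(za)^2\\&\le\sum_i\psi(t\,u_i^\top Wu_i)+r\phi(t\Lambda)\\&\le\operatorname{tr}\psi(tW)+r\phi(t\Lambda).\end{aligned}$$

The last step is Jensen's inequality. Maximize over $z$, minimize over $t$, and use (9). ∎

**The construction of a competitor.** The next lemma places a matrix with a controlled spectrum in the kernel. The one after it chooses the spectrum.

**Lemma 4.** *Let $F\in\mathbb R^{m\times r}$ be nonzero, and let $\tau\in\mathbb R_+^m$ have $k$ nonzero entries, where $1\le k\le n-r$. Both may depend on $W$. Put*

$$\omega=(\sqrt{n-r}-\sqrt k)^2\,\frac{\|\tau\|_1^2}{\|\tau\|_2^2+\|F\|_F^2}.$$

*If $(\omega-M)/\sqrt{kn}\to\infty$, then w.h.p. there is $Y$ with $[F,Y]\in\ker\mathcal A$ and $YY^\top\preceq\sum_j\tau_j^2e_je_j^\top$. In particular, $R_p(Y)\le\sum_j\lambda_j\tau_j^p$.*

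*Proof.* Let $E$ have the nonzero vectors $\tau_je_j$ as columns. The matrices $[F,EK]$ with $\|K\|\le1$ generate a closed convex cone $\mathcal C$ in a space of dimension at most $kn$. Each has squared norm at most $\|\tau\|_2^2+\|F\|_F^2$.

With $Z'$ a Gaussian $k\times(n-r)$ matrix, (F1) gives

$$\mathbb E\sup_{\|K\|\le1}\langle Z,[F,EK]\rangle=\mathbb E\|EZ'\|_*\ge\|\tau\|_1\,\mathbb E\sigma_k(Z')\ge\|\tau\|_1(\sqrt{n-r}-\sqrt k).$$

Thus $\mathbb E\|\mathrm{Proj}_{\mathcal C}Z\|_F^2\ge\omega$. Apply (F4) in the span of $\mathcal C$, and rescale the resulting point. The last assertion follows from monotonicity, as in the proof of (3). ∎

**Lemma 5.** *Suppose the minimum in (5) is attained at $t>0$. There are $b>0$ and $\tau\in[0,1]^m$, supported where $\lambda_j\le2/t$, such that*

$$\sum_j\lambda_j\tau_j^p\le r\Lambda b^p,\qquad2\|\tau\|_1-\|\tau\|_2^2-rb^2\ge\delta(\Lambda)-2.$$

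*Proof.* Let $b$ be the maximizer defining $\phi(t\Lambda)$ if $p>0$, and let $b=r^{-1/2}$ if $p=0$. In both cases, $\phi'(t\Lambda)=b^p$ and $r\phi(t\Lambda)\le tr\Lambda b^p-rb^2+1$.

Consider vectors $\tau$ in which each $\tau_j$ is a maximizer defining $\psi(t\lambda_j)$, and put $\Delta(\tau)=r\Lambda b^p-\sum_j\lambda_j\tau_j^p$. The function $\psi$ is a maximum of a compact family of affine functions (for $p=0$, restrict to $x\in\{0,1\}$). So both one-sided derivatives of the objective in (5) are values of $\Delta$. By optimality of $t$, one such vector has $\Delta\le0$ and another has $\Delta\ge0$.

Pass from the first vector to the second one coordinate at a time. Each step changes $t\Delta$ by at most 1, since $\psi\ge0$ forces $0\le t\lambda_j\tau_j^p\le1$. Hence some $\tau$ has $0\le t\Delta(\tau)\le1$. For this vector,

$$\delta(\Lambda)\le2\|\tau\|_1-\|\tau\|_2^2-rb^2+t\Delta(\tau)+1.\qquad∎$$

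For type 1, we have $R_h(zX)/z\to h'(0)R_1(X)$ as $z\downarrow0$. So a feasible $X$ with $R_1(X)<R_1(S)$ rules out uniform recovery for every penalty of type 1. It therefore suffices to prove the lower bounds for $R_p$, with strict inequality when $p=1$.

**Proof of Theorem 1.** *Success.* If $d\ge m/2$, then $M\ge mn$ and $\mathcal A$ is almost surely injective. Otherwise, take $j$ from Lemma 2 and $t=2/\lambda_{j+1}$ in (5). This gives

$$\delta(\ell\lambda_m)\le j+r(2\ell\lambda_m/\lambda_{j+1})^q=O(d).$$

Lemma 3 with $k=r$ bounds the nuclear norm on $\mathcal T$ by $O(\sqrt d)$. Since $\mathbb E\|Z\|\le2\sqrt n$, we have $w(\mathcal T)=O(\sqrt{nd})$, and (F3) applies.

*Failure.* By scaling and right rotation, assume $S=[A,0]$ with $A^\top A=I_r$. If $m-N\ge s$, use Proposition 1(ii).

Otherwise $N\ge m/2$ for large $m$, and $d_0=d-(m-N)_+$ satisfies $d/2\le d_0\le16s$. For a small absolute constant $c_0$, put $k=\max(r,\lfloor c_0d_0\rfloor)$. We claim that w.h.p.

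$$(r/k)^{p/2}\sum_{j\le k}\lambda_j\le\operatorname{tr}(A^\top WA)=R_p(S). \tag{11}$$

For $k=r$, this is Ky Fan's minimum principle. For $k>r$, the ratio $(k+(N-m)_+)/N$ is at most $4s/m$ if $N\le m+s$, and at most $2(1-m/N)$ otherwise. In both cases it is at most $4(r/d_0)^{1/(2q)}$.

By (8) and $1-p/2=1/q$, the left side of (11) is then at most $80r(k/d_0)^{1/q}\le80\sqrt{c_0}\,r$. The right side is distributed as $\chi^2_{rN}/N$, so it exceeds $r/2$ w.h.p. This proves (11).

Apply Lemma 4 with $F=-A$, with $\tau_j=\frac12\sqrt{r/k}$ for $j\le k$, and with $\tau_j=0$ otherwise. Then $\omega=(1-o(1))nk/5$. For $M\le nk/6$, we obtain a feasible $X=[0,Y]\ne S$ with $R_p(X)\le2^{-p}R_p(S)$. Since $k\ge c_0d/4$, the theorem follows. ∎

**Proof of Theorem 2.** We first make an observation for $\gamma=1$ and $\Lambda$ in a fixed compact subset of $(0,\infty)$. For each fixed $t>0$,

$$\delta(\Lambda)\le r\phi(t\Lambda)+\#\{j:\lambda_j\le2/t\}.$$

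Letting $t$ be large, (F2) gives $\delta(\Lambda)=o(m)$. A minimizer $t_*$ satisfies $\#\{j:t_*\lambda_j\le\frac12\}\le2\delta(\Lambda)$, so (F2) forces $t_*\to\infty$. Since $\delta(\Lambda)\ge r\phi(t_*\Lambda)$, we have in probability

$$r\ll\delta(\Lambda)\ll m,\qquad t_*\to\infty. \tag{12}$$

*Success.* If $\gamma=0$, then $M\ge mn$ for large $m$. Let $\gamma>0$, so that $\lambda_m=O(1)$ w.h.p. Fix a small $\theta>0$, and let $P$ project onto the eigenvectors with $\lambda_j\le\theta$. Take $H=L+Y$ from Lemma 3, and divide the singular triples of $Y$ into two groups.

If $u_i^\top Wu_i\le\theta^2$, then $\|(I-P)u_i\|_2\le\sqrt\theta$. Over the remaining indices, Hölder's inequality and Lemma 3 give

$$\sum\sigma_i\le\Big(\sum\sigma_i^p\Big)^{\frac1{2-p}}\Big(\sum\sigma_i^2\Big)^{\frac{1-p}{2-p}}\le\big(R_p(Y)/\theta^2\big)^{\frac1{2-p}}=O_\theta(\sqrt r).$$

Consequently, uniformly over $\mathcal T$,

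$$\langle Z,H\rangle\le\langle PZ,Y\rangle+\|Z\|\big(4\sqrt k+\sqrt\theta\,\|Y\|_*+O_\theta(\sqrt r)\big). \tag{13}$$

If $\gamma<1$, then (F1) gives $\operatorname{rank}P=m-N$ w.h.p. for small $\theta$. Take $k=r$, and use $\langle PZ,Y\rangle\le\|PZ\|_F$ and $\|Y\|_*\le\sqrt m$ in (13). This yields

$$w(\mathcal T)\le\sqrt{(m-N)n}+(2\sqrt\theta+o(1))\sqrt{mn}.$$

If $\gamma=1$, then (F2) gives $\operatorname{rank}P\le\sqrt\theta\,m$ w.h.p. Write $\delta=\delta(\ell\lambda_m)=(1+o(1))\delta(4\ell)$ and take $k=\lceil\sqrt{r\delta}\rceil$. By (12), $\eta\to0$ and $k=o(\delta)$. Using $\langle PZ,Y\rangle\le\|PZ\|\,\|Y\|_*$ in (13) yields

$$w(\mathcal T)\le\big(1+\theta^{1/4}+2\sqrt\theta+o(1)\big)\sqrt{n\delta}.$$

In both cases, choose $\theta$ small in terms of $\varepsilon$ and $\gamma$, and apply (F3).

*Failure.* For $\gamma<1$, use Proposition 1(ii). For $\gamma=1$, fix a small $\theta>0$, and take $b,\tau$ from Lemma 5 with $\Lambda=4(1-\theta)\ell$. Reset $\tau_1,\dots,\tau_r$ to zero, which lowers $2\|\tau\|_1-\|\tau\|_2^2$ by at most $r$. From $x^2/y\ge2x-y$ and (12),

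$$\frac{\|\tau\|_1^2}{\|\tau\|_2^2+rb^2}\ge\delta(\Lambda)-2-r\ge(1-o(1))(1-\theta)^2\delta(4\ell). \tag{14}$$

By (12) and (F2), the support of $\tau$ has size $o(m)$ and avoids the top $r$ indices.

Choose $A,B\in\mathbb R^{2r\times r}$ with $\|A-B\|_F=\sqrt r\,b$, such that $D=|A|^p-|B|^p$ satisfies $\operatorname{tr}D_+\ge(1-\theta/2)\ell rb^p$. This is possible because the ratio defining $\ell$ is scale invariant. By symmetry, $\operatorname{tr}D_-\le\ell rb^p$.

The matrix $D$ has at most $r$ positive and at most $r$ negative eigenvalues. Let $Q:\mathbb R^{2r}\to\mathbb R^m$ be an isometry that sends its top $r$ eigenvectors to those of $W$, and the others to $e_1,\dots,e_r$. By (F2), $\lambda_{m-r+1}\to4$ and $\lambda_r\to0$. So w.h.p.

$$R_p(QA)-R_p(QB)\ge\lambda_{m-r+1}\operatorname{tr}D_+-\lambda_r\operatorname{tr}D_->r\Lambda b^p.$$

Let $S=[QA,0]$, and apply Lemma 4 with $F=Q(B-A)$. By (14), for $M\le(1-\theta)^3n\delta(4\ell)$ there is w.h.p. a feasible $X=[QB,Y]$. The column spaces of $QB$ and $Y$ are orthogonal, so

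$$R_p(X)=R_p(QB)+R_p(Y)\le R_p(QB)+r\Lambda b^p<R_p(S).$$

Since $\theta$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** Along subsequences, we may assume that $\ell$ converges. Substitute $t=v(m/s)^2$ in (5), and divide by $s$. Since $s=r(m/s)^{2q}$, the first term becomes $\phi(4\ell v)$. By Lemma 1 with $j=s$, the second tends to $\int\psi(vy)\,d\nu_\beta(y)$.

These functions are convex in $v$, and their limit tends to infinity as $v\to0$ and as $v\to\infty$. Hence the minima converge, which proves (6).

For $\beta=0$, the integral equals $\frac2{\pi\sqrt v}\int_0^\infty\psi(x^2)\,dx$. The constants for $p=1$ and $p=0$ are therefore

$$\min_{v>0}\Big[\frac{16}3v^2+\frac{16\sqrt2}{15\pi\sqrt v}\Big]=\frac83\Big(\frac5{2\pi^4}\Big)^{1/5},\qquad\min_{v>0}\Big[4v+\frac4{3\pi\sqrt v}\Big]=\Big(\frac{48}{\pi^2}\Big)^{1/3}.\qquad∎$$

### Proofs of convergence

**Lemma 6.** *Let $W\succeq0$ be arbitrary and $\kappa=\lambda_m+2(\lambda_m-\lambda_1)\lceil\log_2m\rceil$. Then $\|\Gamma_W(X)\|\le\kappa$. If $\operatorname{rank}S\le r$, $H=X-S$ and $0\le j<m$, then*

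$$\langle\Gamma_W(X),H\rangle\ge\lambda_{j+1}\|H\|_*-\big(\lambda_{j+1}\sqrt j+6\kappa\sqrt r\big)\|H\|_F. \tag{15}$$

*Proof.* The norm bound is a triangular truncation argument, as in Davies [1988]. By a limit, assume $\sigma_1\ge\dots\ge\sigma_m>0$. The matrix $K_{ab}=2\min(\sigma_a,\sigma_b)/(\sigma_a+\sigma_b)$ has unit diagonal. It is positive semidefinite, being the entrywise product of a minimum kernel and a Cauchy kernel. With $\widetilde W=U^\top WU$, the spectrum of $K\circ\widetilde W$ therefore lies in $[\lambda_1,\lambda_m]$.

The bracket in (7) equals

$$K\circ\widetilde W+2\operatorname{Low}(\widetilde W-K\circ\widetilde W),$$

where $\operatorname{Low}$ keeps the strict lower triangle. Dyadic splitting divides that triangle into $\lceil\log_2m\rceil$ families of blocks, and the blocks in each family have disjoint rows and columns. So $\operatorname{Low}$ increases the spectral norm by at most this factor, which proves the bound.

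Now split $X=X'+Y$ after the largest $r$ singular values. Then $\|Y\|_F\le\|H\|_F$ and $\|X'-S\|_*\le3\sqrt r\,\|H\|_F$. Since $W\succeq\lambda_{j+1}(I-\sum_{i\le j}e_ie_i^\top)$,

$$\langle\Gamma_W(X),Y\rangle=R_1(Y)\ge\lambda_{j+1}\big(\|Y\|_*-\sqrt j\,\|Y\|_F\big).$$

Combine this with $\|Y\|_*\ge\|H\|_*-3\sqrt r\,\|H\|_F$ and $|\langle\Gamma_W(X),X'-S\rangle|\le3\kappa\sqrt r\,\|H\|_F$ to obtain (15). ∎

**Proof of Theorem 3.** The unit-norm matrices with $\|H\|_*\le\frac13\sqrt{M/n}$ form a set of width at most $\frac23\sqrt M$. By (F3), w.h.p.

$$\|H\|_*\ge\tfrac13\sqrt{M/n}\,\|H\|_F\quad\text{for all }H\in\ker\mathcal A. \tag{16}$$

(i) If $d'\ge m/2$, the feasible set is $\{S\}$. Otherwise, Lemma 2 with $r\log^2m$ in place of $r$ gives $\frac13\sqrt{M/n}\ge\sqrt j+7\kappa\sqrt r/\lambda_{j+1}$ for large $C$. By (15) and (16), every feasible $X$ satisfies

$$\langle\Gamma_W(X),X-S\rangle\ge\kappa\sqrt r\,\|X-S\|_F. \tag{17}$$

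Every Clarke subgradient is a convex combination of limits of gradients at full-rank points. The right side of (15) is continuous in $X$, so (15), and hence (17), holds for all these subgradients. At a feasible $X\ne S$, none of them is orthogonal to $\ker\mathcal A$, so $X$ is not stationary.

Since $\|Z_t\|_F\le\kappa\sqrt m$, (17) gives $\langle Z_t,X_t-S\rangle\ge\mu\|Z_t\|_F\|X_t-S\|_F$. Let $\rho_t=\rho(1-\mu^2)^{t/2}$, and suppose $x=\|X_t-S\|_F\le\rho_t$. Then

$$\|X_{t+1}-S\|_F^2\le x^2-2\mu^2\rho_tx+\mu^2\rho_t^2\le\max(\mu^2,1-\mu^2)\,\rho_t^2=\rho_{t+1}^2.$$

Here we used convexity in $x$ and $\mu^2\le\frac12$. Induction proves (i).

(ii) Apply Lemma 6 with $W=I$ and $j=0$. For $M\ge441nr$, (16) gives (17) with $\kappa=1$. By (7), $\mathbb E\,\Gamma_{gg^\top}(X)=\Gamma_I(X)$ and $\|\Gamma_{gg^\top}(X)\|_F\le2\|g\|_2^2$. Thus $x_t=\|X_t-S\|_F$ satisfies

$$\mathbb E[x_{t+1}^2\mid X_0,\dots,X_t]\le x_t^2-\frac{2\sqrt r}{t+1}\,x_t+\frac{4m(m+2)}{(t+1)^2}.$$

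The last term is summable. By the almost-supermartingale theorem of Robbins and Siegmund [1971], almost surely $x_t$ converges and $\sum_tx_t/(t+1)<\infty$. Hence $x_t\to0$. ∎
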